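# Counting Latent Panel Groups from the Aggregate Response: Sharp Thresholds for the Panel Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the error-correction coefficient is common to all units, the composite quasi-likelihood of Chu (2017) uses the responses only through their cross-sectional average. This paper determines how many periods $T$ any such procedure needs in order to count the slope groups among $N$ units. The model is Gaussian, with one covariate that is independent across units and follows a stable AR(1) or a random walk. With at most $\bar G\ge3$ large, well-separated groups, uniformly consistent selection is possible if and only if $T/N^{1-1/(2\bar G-2)}\to\infty$. A unit root leaves this exponent unchanged, and a linear-time selector attains it. For Gauss–Hermite slope distributions we find the exact limiting error at the threshold. For stable covariates we show that every configuration is hard. For example, if $T=o(N^{3/4})$, every nondegenerate bounded slope distribution is indistinguishable from one with two groups.

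# 1 Introduction

This paper studies what it costs to select the number of latent groups from cross-sectional averages. The question comes from the composite quasi-likelihood (CQL) method of Chu (2017), which fits a grouped panel by minimizing the sum over time of squared *average* residuals. Chu's Theorem 11 states that a BIC-type criterion built on this fit selects the number of groups consistently. Its Assumption 9 requires a nonsingular Gram matrix for more than $N$ regressors, and hence $T>N$. We ask how short the panel can be if the criterion is replaced by the best procedure based on the average response.

We work with the following case of Chu's model:

$$\Delta y_{i,t}=\mu_i+\phi\,(y_{i,t-1}-\theta_i x_{i,t})+\epsilon_{i,t},\qquad i\le N,\ t\le T. \tag{1.1}$$

A group is a set of units with the same slope $\theta_i$. With $\phi$ pooled, the CQL depends only on the covariates and on $y_{*,t}=N^{-1}\sum_i y_{i,t}$. We call any function of these data an *aggregate procedure*.

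**Heuristics**

Regress the aggregate on the covariate of unit $i$ alone. The other units act as noise, so the standardized coefficient resembles $\sqrt{T/N}\,\theta_i$ plus a standard normal variable. From $N$ independent observations of this form, the $k$th moment of the slopes can be learned when $N(T/N)^k\to\infty$. Distributions with $G$ and $G+1$ atoms can share $2G-1$ moments, which suggests the threshold $T\asymp N^{1-1/(2G)}$.

This is not a lower bound, since these coefficients are neither independent nor sufficient. Indeed, with no error term and known group slopes, one period would reveal every membership. The difficulty is greatest for random walks, whose signal is arbitrarily large relative to the error at low frequencies.

**Relation to the Existing Works**

Bonhomme and Manresa (2015) and Su, Shi, and Phillips (2016) use unit-level responses, so our lower bounds do not apply to their methods.

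For mixtures observed through independent data, Hankel matrices of moments were used by Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Moment-matching lower bounds appear in Heinrich and Kahn (2018) and Wu and Yang (2020). Diakonikolas, Kane, and Stewart (2017) use Gauss–Hermite distributions as hard instances. We borrow all three ideas.

After aggregation, (1.1) is a regression with $N$ coefficients and $T$ observations. For the second moment of the coefficients with unknown noise variance, the threshold $\sqrt N$ and U-statistic estimators are known (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Mukherjee, Sen, and Sen (2023) and Fan, Guan, Shen, and Wu (2023) estimate the coefficient distribution when $T$ is at least proportional to $N$. We also recall, but could not verify, a recent preprint that estimates this distribution by moments from $N^{1-o(1)}$ observations and shows that order to be necessary. We claim no priority for sublinear moment estimation as such.

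The scalar approximation above is the decoupling principle of Guo and Verdú (2005). Related rigorous formulas (Barbier et al., 2019; Tieplova, Lahiry, and Barbier, 2025) give the mutual information up to $o(N)$, whereas testing requires control of likelihood ratios at constant order. Reeves (2017) bounds the distance of random projections from a Gaussian law that does not depend on the design.

**Contributions**

First, we find the exact minimax threshold for counting groups, with no logarithmic gap, for stable and integrated covariates. Second, we compute the limiting optimal testing error in the critical window for Gauss–Hermite slopes. Third, for stable covariates we find the threshold for distinguishing *any* two bounded slope distributions with equal mean and variance. To our knowledge these results are new. The main work lies in the lower bounds, Lemmas 2 and 3.

**Outline**

Sections 2 and 3 give the notation and assumptions. Section 4 defines the selector, Section 5 states the results, and Section 6 concludes. The proofs are in Section A.

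# 2 Notations

Limits are taken as $N\to\infty$ with $T=T_N$. The positive constants $c,C$ do not depend on $N$ or $T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function. The monic Hermite polynomials are $He_j$, and $m_j(F)$ is the $j$th moment of a distribution $F$. Put

$$\lambda_k:=T^k/N^{k-1}=\big(T/N^{1-1/k}\big)^k .$$

Let $F_\infty=N(0,1)$, and let $F_G$ be its $G$-point Gauss quadrature. Thus $F_2$ is uniform on $\pm1$, and $F_3$ has masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$.

# 3 Model and Assumptions

**Assumption 1** *The covariates satisfy $x_{i,t}=a\,x_{i,t-1}+\eta_{i,t}$ and $x_{i,0}=0$, where $a\in(-1,1]$ is fixed and known, and the $\eta_{i,t}$ are i.i.d. $N(0,1)$.*

**Assumption 2** *The coefficient $\phi\in(-2,0)$ is fixed, the $\mu_i$ are nonrandom, and $y_{i,0}=-\mu_i/\phi$. The errors are independent of the covariates. The sums $N^{-1/2}\sum_i\epsilon_{i,t}$ are i.i.d. $N(0,\sigma^2)$ over $t$, with $\sigma>0$ fixed.*

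Both assumptions are in force throughout. The errors may be spatially dependent. The lower bounds hold even when $\phi$, $\sigma$ and the $\mu_i$ are known.

Let $G(\theta)$ be the number of distinct entries of $\theta=(\theta_1,\dots,\theta_N)$. Let $\Theta_N(\bar G,\kappa)$ consist of the vectors $\theta\in[-1/\kappa,1/\kappa]^N$ with $G(\theta)\le\bar G$ whose distinct values are at least $\kappa$ apart and are each taken at least $\kappa N$ times. The minimax error over aggregate procedures is

$$\mathcal R_N:=\inf_{\widetilde G}\ \sup_{\theta\in\Theta_N(\bar G,\kappa)}P_\theta\big(\widetilde G\ne G(\theta)\big).$$

We write $P_F$ for the law of the aggregate data when the slopes are i.i.d. from $F$, independently of everything else.

# 4 Selection of the Number of Groups

The innovations $\eta_{i,t}=x_{i,t}-ax_{i,t-1}$ are observed. The product $\xi_{i,t}:=N\eta_{i,t}\Delta y_{*,t}$ has conditional mean $b_i:=-\phi\theta_i$ given the past. We therefore estimate $N^{-1}\sum_ib_i^j$ by

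$$\widehat m_j:=\frac1{N\binom Tj}\sum_{i=1}^N\ \sum_{t_1<\dots<t_j}\xi_{i,t_1}\cdots\xi_{i,t_j},\qquad \widehat m_0:=1 .$$

With $k=2\bar G-2$, let $\widehat G$ be the number of eigenvalues of $(\widehat m_{j+l})_{0\le j,l<\bar G}$ that exceed $\lambda_k^{-1/(4k)}$.

The inner sums are elementary symmetric polynomials, so $\widehat G$ takes $O(NT)$ operations for fixed $\bar G$. It does not use $\phi$, $\sigma$, $\kappa$ or the fixed effects.

# 5 Asymptotic Theory

## 5.1 Stable or Integrated Covariates

**Theorem 1 (Minimax threshold)** *Let $\bar G\ge3$ and $k=2\bar G-2$.*

*(a) If $\lambda_k\to\infty$, then $P_\theta(\widehat G\ne G(\theta))\to0$ uniformly on $\Theta_N(\bar G,\kappa)$, for every $\kappa>0$.*

*(b) Let $\kappa>0$ be small enough, depending only on $\bar G$. If $\liminf\lambda_k<\infty$, then $\mathcal R_N\not\to0$. If $\lambda_k\to0$, then $\liminf\mathcal R_N\ge1/2$.*

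Counting up to three, four or five groups thus requires $T\gg N^{3/4}$, $N^{5/6}$ or $N^{7/8}$, respectively. To describe the critical window, put

$$s:=\frac{\phi^2}{\sigma^2},\qquad c_*:=\frac{s}{\sqrt{(1+a^2+s)^2-4a^2}} .$$

**Theorem 2 (Exact error)** *Let $2\le G<G'\le\infty$ and $\lambda_{2G}\to\lambda\in[0,\infty)$. The smallest sum of the two error probabilities in testing $P_{F_G}$ against $P_{F_{G'}}$ converges to*

$$2\Phi(-\tau/2),\qquad \tau:=\Big\{\lambda\,c_*^{2G}\Big/\tbinom{2G}{G}\Big\}^{1/2} .$$

**Remark 5.1** Persistence enters only through $c_*$, which equals $s/(1+s)$ for white noise and $\sqrt{s/(s+4)}$ for a random walk. The second is smaller exactly when $s>1/2$. A unit root can therefore make this test harder, even though it raises the variance of the covariate to order $T$.

**Corollary 1 (Group slopes)** *Let $\phi$ and $G(\theta)=G\ge2$ be known, and let $\kappa$ be small enough, depending only on $G$. An aggregate estimator of the $G$ ordered slopes that is uniformly consistent over these $\theta\in\Theta_N(G,\kappa)$ exists if and only if $T/N^{1-1/(2G-1)}\to\infty$.*

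## 5.2 Stable Covariates and Arbitrary Slope Distributions

**Theorem 3** *Let $|a|<1$. Let $F$ and $F'$ be compactly supported, and suppose that their moments first differ at order $k\ge3$. Then $\mathrm{TV}(P_F,P_{F'})\to0$ if $\lambda_k\to0$, and $\mathrm{TV}(P_F,P_{F'})\to1$ if $\lambda_k\to\infty$.*

*In particular, let $G\ge2$ and $T=o(N^{1-1/(2G)})$. Every compactly supported distribution with more than $G$ support points is asymptotically indistinguishable from some $G$-point distribution. Every $G$-point distribution is asymptotically indistinguishable from some $(G+1)$-point distribution.*

**Remark 5.2** Chu's criterion (5.2), with a penalty $\omega_N\to\infty$ per group, does not attain the threshold for $|a|<1$. Using the true $\phi$ and mean effect with any single fixed slope gives a fit term of order $O_p(1)$. Hence $IC(1)<2\omega_N\le IC(G)$ for all $G\ge2$ with probability tending to one, whatever $T$ is.

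**Remark 5.3** With group-specific error-correction coefficients, the CQL also uses unit-level lagged responses and is not an aggregate procedure. Covariates with group-specific trends, which reveal the groups directly, are also outside our model.

# 6 Conclusion

In the Gaussian model studied here, groups can be counted from the aggregate response with fewer periods than units. The saving is limited to a factor $N^{1/(2\bar G-2)}$, and integrated covariates do not enlarge it. Whether the lower bound of Theorem 3 holds for every pair of distributions at $a=1$ remains open.

# A Mathematical Proofs

## A.1 Auxiliary Lemmata

**Lemma 1** *Uniformly over slopes in a bounded interval, for fixed $j\le T$,*

$$E\Big(\widehat m_j-N^{-1}\sum_ib_i^j\Big)^2\le C\sum_{l=1}^j\lambda_l^{-1}.$$

**Proof of Lemma 1.** Put $Z_t=N\Delta y_{*,t}$. With zero presample values and lag operator $L$,

$$\Delta y_{i,t}=\frac{1-L}{1-(1+\phi)L}\Big(\frac{b_i\eta_{i,t}}{1-aL}+\epsilon_{i,t}\Big).$$

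The resulting filters on $\eta$ and $\epsilon$ are absolutely summable, including at $a=1$. Hence $\|Z_t\|_q\le C_q\sqrt N$ for every $q$.

Let $\mathcal F_t$ be generated by all the errors and by the innovations up to time $t$. Then $Z_t-\sum_ib_i\eta_{i,t}$ is $\mathcal F_{t-1}$-measurable. So $d_{i,t}=\xi_{i,t}-b_i$ is a martingale difference with $\|d_{i,t}\|_q\le C_q\sqrt N$. Define

$$V^{(0)}_{i,t}=1,\qquad V^{(l)}_{i,t}=\sum_{u\le t}V^{(l-1)}_{i,u-1}d_{i,u}.$$

The Burkholder and Hölder inequalities give, by induction, $\|V^{(l)}_{i,t}\|_q\le C_{l,q}(NT)^{l/2}$.

For any $\mathcal F_{t-1}$-measurable $v\in\mathbb R^N$, Cauchy–Schwarz gives

$$E\Big[\Big(\sum_iv_id_{i,t}\Big)^2\Big|\mathcal F_{t-1}\Big]\le E\Big[\Big(\sum_iv_i\eta_{i,t}\Big)^2Z_t^2\Big|\mathcal F_{t-1}\Big]\le C|v|^2E[Z_t^4|\mathcal F_{t-1}]^{1/2}.$$

Take $v_i=b_i^{j-l}V^{(l-1)}_{i,t-1}$ and sum over $t$. This yields $E(\sum_ib_i^{j-l}V^{(l)}_{i,T})^2\le CN(NT)^l$. The lemma now follows from the expansion

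$$\widehat m_j-N^{-1}\sum_ib_i^j=\sum_{l=1}^j\frac{\binom jl}{N\binom Tl}\sum_ib_i^{j-l}V^{(l)}_{i,T}.\qquad\blacksquare$$

For the lower bounds, put $\mu_*=N^{-1}\sum_i\mu_i$ and

$$Y_t=\frac{\sqrt N}{\sigma}(\Delta y_{*,t}-\mu_*-\phi y_{*,t-1}),\qquad X_i=\frac{|\phi|}{\sigma\sqrt N}(x_{i,1},\dots,x_{i,T})^\top .$$

The aggregate data are equivalent to $X=(X_1,\dots,X_N)$ and $Y$, where

$$Y=\sum_i\theta_iX_i+e,\qquad X_i\overset{iid}\sim N(0,\Sigma/N),\qquad e\sim N(0,I_T). \tag{A.1}$$

Here $\Sigma=s(D^\top D)^{-1}$, and $D$ has ones on the diagonal, $-a$ just below it, and zeros elsewhere. We have

$$\det(I+\Sigma)\le(4+s)^T,\qquad \operatorname{tr}\Sigma\le sT^2,\qquad T^{-1}\operatorname{tr}\Sigma(I+\Sigma)^{-1}\to c_*\quad(T\to\infty). \tag{A.2}$$

The first bound uses $\det D=1$ and $\|D\|\le2$, and the second uses $\operatorname{Var}x_{i,t}\le T$. For the limit, $\Sigma(I+\Sigma)^{-1}=s(D^\top D+sI)^{-1}$, and $D^\top D$ differs from a circulant by a matrix of rank at most two. The limit is therefore $(2\pi)^{-1}\int_0^{2\pi}s\,(1+a^2+s-2a\cos u)^{-1}du=c_*$.

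**Lemma 2** *Let $F$ be finitely supported, with the standard normal moments of all orders below $k$, where $k\ge3$. Suppose that $M(x):=\int e^{xb}F(db)\le e^{3x^2/4}$ for all real $x$. Put $h=m_k(F)-m_k(F_\infty)$. If $\lambda_k\to\lambda\in(0,\infty)$, then*

$$\mathrm{TV}(P_F,P_{F_\infty})\to2\Phi(|\tau|/2)-1,\qquad \tau:=h\sqrt{\lambda c_*^k/k!}.$$

**Proof of Lemma 2.** Note that $T\to\infty$ and $T/N\to0$.

STEP 1: *An exact second moment.* Under $P_{F_\infty}$, the law of $Y$ given $X$ is $N(0,K)$ with $K=I+XX^\top$. Let $\mathcal L=dP_F/dP_{F_\infty}$. It is square integrable given $X$, because $K\succeq I$ and $F$ is finitely supported. For complex $z$, put

$$B(z)=M(z)e^{-z^2/2},\qquad H(z)=|B(z)|^2e^{-|z|^2}.$$

For $\omega\in\mathbb C^T$, equation (A.1) gives

$$E_F\big[e^{\omega^\top Y-\omega^\top K\omega/2}\,\big|\,X\big]=\prod_iB(\omega^\top X_i).$$

Apply Lemma 5(a) to $\mathcal L$ as a function of $K^{-1/2}Y$, and substitute $\zeta=K^{1/2}\omega$. Since $\omega^*K\omega=|\omega|^2+\sum_i|\omega^\top X_i|^2$, we get

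$$E_{F_\infty}[\mathcal L^2|X]=\det K\cdot E_\omega\prod_iH(\omega^\top X_i),$$

where $\omega$ has density $\pi^{-T}e^{-|\omega|^2}$.

Only $\det K$ prevents this expression from factorizing over units. We remove it by changing the law of the design. Let $\mathcal Z=E[1/\det K]$. A tilde will indicate that the law of $X$ is reweighted by $1/(\mathcal Z\det K)$, with the law of $Y$ given $X$ unchanged. Define

$$\Psi(\omega)=EH(\omega^\top X_1),\qquad \Psi_0(\omega)=Ee^{-|\omega^\top X_1|^2}.$$

Then

$$\widetilde E_{F_\infty}\mathcal L^2=\mathcal Z^{-1}E_\omega\Psi^N=E_\nu(\Psi/\Psi_0)^N, \tag{A.3}$$

where $\nu(dX,d\omega)=\mathcal Z^{-1}\pi^{-T}e^{-\omega^*K\omega}P(dX)\,d\omega$. Under $\nu$, the design has law $\widetilde P$, and $\omega=K^{-1/2}\zeta$ with $\zeta$ an independent standard complex normal vector. Jensen's inequality and (A.2) give $\mathcal Z\ge(4+s)^{-T}$.

STEP 2: *The reweighting is negligible.* Let $W=\Sigma^{-1/2}XX^\top\Sigma^{-1/2}$ and $\mathcal E=\{\|W-I\|\le(T/N)^{1/4}\}$. By Lemma 5(c) and $\det K\ge1$,

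$$\widetilde P(\mathcal E^c)\le2(4+s)^Te^{-c\sqrt{NT}}=o(e^{-CT})\quad\text{for every }C. \tag{A.4}$$

Let $\gamma_1,\dots,\gamma_T$ be the eigenvalues of $K^{-1/2}\Sigma K^{-1/2}$, which are those of $(\Sigma^{-1}+W)^{-1}$. Uniformly on $\mathcal E$, for large $N$,

$$\max_t\gamma_t\le2,\qquad \sum_t\gamma_t=(c_*+o(1))T. \tag{A.5}$$

View $f=(\det K)^{-1/2}$ as a function of the standard normal matrix $\sqrt N\Sigma^{-1/2}X$. Its gradient satisfies

$$|\nabla f|^2=N^{-1}f^2\operatorname{tr}(\Sigma K^{-1}XX^\top K^{-1})\le N^{-1}f^2\sum_t\gamma_t .$$

Since $\sum_t\gamma_t\le\operatorname{tr}\Sigma$ always, the Gaussian Poincaré inequality gives

$$\operatorname{Var}f/Ef^2\le N^{-1}\{2T+sT^2\widetilde P(\mathcal E^c)\}\to0.$$

The Hellinger affinity of $P$ and $\widetilde P$ is $Ef/\sqrt{Ef^2}$. Hence $\mathrm{TV}(P,\widetilde P)\to0$.

STEP 3: *Evaluation of (A.3).* For fixed $\omega$, the variable $z=\omega^\top X_1$ is a centered Gaussian vector in $\mathbb C=\mathbb R^2$. Put

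$$v=E|z|^2=\omega^*\Sigma\omega/N,\qquad u=Ez^2=\omega^\top\Sigma\omega/N .$$

We first discard large $v$. For $z=x+\mathrm iy$, we have $H(z)=|M(z)|^2e^{-2x^2}\le e^{-x^2/2}$. Also

$$M(x)^2-|M(z)|^2=\iint e^{x(b+b')}\{1-\cos y(b-b')\}\,F(db)F(db').$$

Let $d$ be the distance between two atoms of $F$. Treating $|x|\le1$ and $|x|>1$ separately gives

$$1-H(z)\ge c\{\min(1,x^2)+1-\cos dy\}.$$

Taking Gaussian expectations yields $\Psi\le1-c\min(1,v)$. The region $v>AT/N$ thus contributes at most $(4+s)^Te^{-cAT}$ to (A.3) once $AT\le N$. Fix $A\ge1$ so large that this tends to zero.

Now let $v\le AT/N$. We have $\Psi/\Psi_0=E'|B(z)|^2$, where $E'$ reweights the law of $z$ in proportion to $e^{-|z|^2}$. The two covariance eigenvalues of $z$ have sum $v$ and difference $|u|$. Reweighting keeps $z$ centered Gaussian and maps each eigenvalue $\ell$ to $\ell/(1+2\ell)$. The new parameters therefore satisfy $v'\le v$ and $|u'|\le|u|$.

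Write $B(z)=\sum_jh_jz^j/j!$ with $h_j=\int He_j\,dF$. Then $h_1=\dots=h_{k-1}=0$ and $h_k=h$. The series is absolutely dominated by $e^{C|z|+|z|^2/2}$, which is integrable for small $v$. Wick's formula gives

$$E'B(z)-1=\sum_{m\ge2}\frac{h_{2m}u'^m}{2^mm!}=O(|u|^2),\qquad E'|z|^{2k}\le k!\,v^k+C|u|^2 .$$

Moreover, $|B(z)-1-hz^k/k!|\le C|z|^{k+1}e^{|z|^2}$. Expanding $|B|^2=1+2\operatorname{Re}(B-1)+|B-1|^2$, we obtain

$$(\Psi/\Psi_0)^N\le\exp\{h^2Nv^k/k!+CNv^{k+1/2}+CN|u|^2\}. \tag{A.6}$$

On this region we also have $(\Psi/\Psi_0)^N\le e^{AT}$, since $\Psi\le1$ and $\Psi_0\ge e^{-v}$. By (A.4), we may therefore restrict attention to $\mathcal E$.

Under $\nu$, given $X$, a real rotation of $\zeta$ gives

$$Nv=\sum_t\gamma_t|\zeta_t|^2,\qquad Nu=\sum_t\gamma_t\zeta_t^2 .$$

The first term in the exponent of (A.6) is bounded on the region, and by (A.5) it converges in probability to $\tau^2$. The second term tends to zero uniformly.

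For the third term, $E\zeta_t^2=0$ and $|Nu|\le Nv\le AT$. By Bernstein's inequality, $|Nu|^2/T$ restricted to this region has a uniformly exponential tail. Since $N|u|^2=(T/N)\,|Nu|^2/T$, the third term tends to zero in probability and its exponential is uniformly integrable. Thus

$$\limsup\widetilde E_{F_\infty}\mathcal L^2\le e^{\tau^2}. \tag{A.7}$$

STEP 4: *A statistic that attains (A.7).* Let $w=(I+\Sigma)^{-1}Y$ and $z_i=\sqrt N\,w^\top X_i/\sqrt{w^\top\Sigma w}$. Put $m=|\theta|^2/N$, which tends to one in probability under both hypotheses. Given $(\theta,Y)$, the vector $(z_i)$ is Gaussian with mean $\alpha\theta$, where

$$\alpha=\frac{w^\top\Sigma(I+m\Sigma)^{-1}Y}{\sqrt{Nw^\top\Sigma w}} .$$

Its covariance is the identity minus a nonnegative multiple of $\theta\theta^\top$. We may therefore write $z_i=g_i+\alpha'\theta_i$, where $g$ is standard normal and independent of $(\theta,Y)$, and

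$$|\alpha'-\alpha|\le|\theta^\top g|/|\theta|^2=O_p(N^{-1/2}).$$

Given $\theta$, we have $Y\sim N(0,I+m\Sigma)$. Diagonalizing $\Sigma$ and using (A.2) shows that both $w^\top\Sigma w$ and the numerator of $\alpha$ equal $(c_*+o_p(1))T$. Hence $\alpha'=(1+o_p(1))\sqrt{c_*T/N}$. Now

$$\frac{\sum_iHe_k(z_i)}{\sqrt{Nk!}}=\sum_{j=0}^k\binom kj\alpha'^j\,\frac{\sum_i\theta_i^jHe_{k-j}(g_i)}{\sqrt{Nk!}} .$$

The term $j=0$ is asymptotically standard normal, and the terms $0<j<k$ are $o_p(1)$. The term $j=k$ converges to $\sqrt{\lambda c_*^k/k!}$ times the $k$th moment of the slope distribution. After subtracting a constant, we obtain a statistic $S$ with limit $N(0,1)$ under $P_{F_\infty}$ and $N(\tau,1)$ under $P_F$. By Step 2, the same limits hold under the reweighted laws.

We finish with the second-moment argument of Janson (1995). Under $\widetilde P_{F_\infty}$, let $(\mathcal L_0,S_0)$ be any subsequential weak limit of $(\mathcal L,S)$. By (A.7), $\mathcal L$ is uniformly integrable, so

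$$E[\mathcal L_0|S_0]=e^{\tau S_0-\tau^2/2}.$$

The right side has second moment $e^{\tau^2}$, while $E\mathcal L_0^2\le e^{\tau^2}$. Hence $\mathcal L_0=e^{\tau S_0-\tau^2/2}$, and $\frac12\widetilde E_{F_\infty}|\mathcal L-1|\to2\Phi(|\tau|/2)-1$. Step 2 transfers this limit to the original laws. ■

**Lemma 3** *In (A.1), let $\Sigma$ be any positive definite matrix. Put $r=\operatorname{tr}\Sigma/N$ and $\delta=(\operatorname{tr}\Sigma^2)^{1/2}/N$, and suppose that $r\le1$. If $F$ and $F'$ are compactly supported and share their moments of all orders below $k$, then*

$$\mathrm{TV}(P_F,P_{F'})^2\le CN(r^k+\delta^{k/2}),$$

*where $C$ depends only on $k$ and the supports.*

Replacing one slope at a time and using the triangle inequality would give only $\mathrm{TV}\le CNr^{k/2}$. We instead track the Hellinger affinity as units are added.

**Proof of Lemma 3.** Let $p_n$ and $p_n'$ be the densities of $e+\sum_{i\le n}\theta_iX_i$ given the design, under $F$ and $F'$ respectively. Put $\mathcal A_n=E\int\sqrt{p_np_n'}\,dy$. Since $\mathcal A_0=1$ and $\mathrm{TV}^2\le2(1-\mathcal A_N)$, it suffices to prove

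$$\mathcal A_{n+1}\ge\mathcal A_n-C(r^k+\delta^{k/2}). \tag{A.8}$$

STEP 1: *Adding one unit.* Write $p=p_n$, $p'=p_n'$ and $x=X_{n+1}$. Define $p_{t,F}(y)=\int p(y-tbx)F(db)$, and define $p'_{t,F}$ and $p'_{t,F'}$ likewise. Convolving two densities with the same law cannot decrease their affinity. Hence $\mathcal A_{n+1}\ge\mathcal A_n-J(1)$, where

$$J(t)=E\int\sqrt{p_{t,F}}\,\Big(\sqrt{p'_{t,F}}-\sqrt{p'_{t,F'}}\Big)dy .$$

Let $\mathsf H_j(e,x)=|x|^jHe_j(e^\top x/|x|)$. Differentiating the normal density gives

$$\partial_t^jp_{t,F}/p_{t,F}=E\big[b^j\mathsf H_j(e,x)\mid\text{design},\,y\big]$$

in the model $y=e+\sum_{i\le n}\theta_iX_i+tbx$ with $b\sim F$. By Jensen's inequality, this ratio has $L^q$ norm at most $C_{j,q}r^{j/2}$ in that model.

The chain rule and Hölder's inequality then give $E\int(\partial_t^j\sqrt{p_{t,F}})^2dy\le Cr^j$. The same holds for the other two densities. By Cauchy–Schwarz, $|J^{(2k)}(t)|\le Cr^k$. By Taylor's formula, it remains to bound $J^{(j)}(0)$ for $j<2k$.

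Let $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ denote posterior expectation over $e$ in the two $n$-unit models. Put

$$L_j=\langle\mathsf H_j(e,x)\rangle,\qquad L'_j=\langle\mathsf H_j(e,x)\rangle'.$$

These are polynomials of degree at most $j$ in $x$. At $t=0$, the three derivative ratios are $m_j(F)L_j$, $m_j(F)L'_j$ and $m_j(F')L'_j$. Since the moments below order $k$ agree, every term without a factor $L'_l$ with $l\ge k$ cancels. What remains is a bounded linear combination of integrals

$$E\int L'_l\,\Pi\,\Pi'\sqrt{pp'}\,dy,\qquad l\ge k. \tag{A.9}$$

Here $\Pi$ is a product of $L_j$'s and $\Pi'$ is a product of $L'_j$'s. Their indices sum to some $d$ with $l+d<2k$, so $d<l$.

STEP 2: *Near-orthogonality to low degrees.* For fixed $e$, project $\mathsf H_l(e,\cdot)$ onto the polynomials of degree at most $d$ in $L^2(N(0,\Sigma/N))$. Let $R(e)$ be the norm of this projection.

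Put $\varrho=\delta/r\in(0,1]$ and $x'=\varrho x+\sqrt{1-\varrho^2}\,x''$, where $x''$ is an independent copy of $x$. We have $E_e\mathsf H_l(e,x)\mathsf H_l(e,x')=l!\,(x^\top x')^l$. By Lemma 5(b),

$$\varrho^d\,ER(e)^2\le l!\,E(x^\top x')^l\le C(\varrho r+\delta)^l\le C\delta^l .$$

Since $R^2$ is a nonnegative polynomial in $e$ of degree at most $2l$, its $L^1$ and $L^2$ norms are comparable. Thus

$$\|R\|_4\le Cr^{d/2}\delta^{(l-d)/2}.$$

STEP 3: *Conclusion.* The weight $\sqrt{pp'}$ does not depend on $x$. Integrating over $x$ first in (A.9) gives

$$|E_xL'_l\Pi\Pi'|\le\langle R\rangle'\,(E_x\Pi^4)^{1/4}(E_x\Pi'^4)^{1/4}.$$

Apply Cauchy–Schwarz so that the unprimed factor is integrated against $p$ and the primed factors against $p'$. Under $p'$, a posterior draw of $e$ is marginally standard normal. By Hölder's inequality and the moment bounds of Step 1, (A.9) is at most

$$C\|R\|_4\,r^{d/2}\le Cr^d\delta^{(l-d)/2}\le C\max(r,\sqrt\delta)^k$$

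in absolute value. This proves (A.8). ■

## A.2 Proofs of Results in Section 5

A procedure can ignore periods, so total variation distances are nondecreasing in $T$. We use this to reduce bounded or vanishing $\lambda_k$ to the case of a positive limit.

**Proof of Theorem 2.** Let $\lambda>0$ and $k=2G$. By Lemma 4(c), Lemma 2 applies to $F_G$. Since $He_G$ vanishes on the support of $F_G$,

$$h=\int He_G^2\,dF_G-\int He_G^2\,dF_\infty=-G!.$$

For finite $G'>G$, Lemma 2 applies to $F_{G'}$ with $h=0$, so $\mathrm{TV}(P_{F_{G'}},P_{F_\infty})\to0$. Therefore $\mathrm{TV}(P_{F_G},P_{F_{G'}})\to2\Phi(\tau/2)-1$. The smallest sum of errors is $1-\mathrm{TV}$. The case $\lambda=0$ follows by monotonicity. ■

**Proof of Theorem 1.** (a) For $l\le k$ and $\lambda_k\ge1$, we have $\lambda_l^{-1}\le\lambda_k^{-1/k}$. By Lemma 1, the estimated Hankel matrix is within $O_p(\lambda_k^{-1/(2k)})$ of $(N^{-1}\sum_ib_i^{j+l})_{0\le j,l<\bar G}$, uniformly in $\theta$.

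By its Vandermonde factorization, the latter matrix is positive semidefinite of rank $G(\theta)$. By compactness, its nonzero eigenvalues are bounded away from zero on $\Theta_N(\bar G,\kappa)$. Weyl's inequality completes the proof.

(b) Choose $\kappa$ so that slopes drawn from $F_{\bar G-1}$ or $F_{\bar G}$ lie in $\Theta_N(\bar G,\kappa)$, with every atom represented, with probability tending to one. Every selector yields a test between these two laws, so

$$\mathcal R_N\ge\tfrac12\big\{1-\mathrm{TV}(P_{F_{\bar G-1}},P_{F_{\bar G}})\big\}-o(1).$$

Both claims follow from Theorem 2 and monotonicity. ■

**Proof of Corollary 1.** Let $k=2G-1$. The first $k$ moments determine a $G$-point distribution. On the compact set of admissible ordered atoms and weights, the moment map therefore has a uniformly continuous inverse. If $\lambda_k\to\infty$, Lemma 1 shows that a minimum-distance fit to $(\widehat m_j/|\phi|^j)_{j\le k}$ is uniformly consistent.

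Conversely, add a small $t>0$ to the last diagonal entry of the Jacobi matrix of $F_G$. By Lemma 4(b), the resulting $G$-point law $F$ has standard normal moments below order $k$. Its atoms sum to $t$, so they differ from those of $F_G$.

For small $t$, the condition $M(x)\le e^{3x^2/4}$ holds. Near zero it follows from $\log M(x)\le x^2/2+C|x|^3$, and for large $|x|$ from the bounded support. In between, it follows from continuity in $t$ and Lemma 4(c).

Apply Lemma 2 to $F$, and to $F_G$ with $h=0$. Along any subsequence on which $\lambda_k$ is bounded, $\mathrm{TV}(P_F,P_{F_G})$ stays away from one. For small $\kappa$, a uniformly consistent estimator would give a test with vanishing errors, which is a contradiction. ■

**Proof of Theorem 3.** For $|a|<1$, we have $\|\Sigma\|\le s/(1-|a|)^2$. Hence $r\le CT/N$ and $\delta\le C\sqrt T/N$. Since $k\ge3$,

$$Nr^k\le C\lambda_k,\qquad N\delta^{k/2}\le C(T^k/N^{2k-4})^{1/4}\le C\lambda_k^{1/4}.$$

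If $\lambda_k\to0$, Lemma 3 gives $\mathrm{TV}\to0$. If $\lambda_k\to\infty$, Lemma 1 shows that $\widehat m_k$ converges in probability to different constants under the two laws. The remaining statements follow from Lemma 4(a) and (b), together with Lemma 3 for $k=2G$. ■

## A.3 Known Results

**Lemma 4** (Szegő, 1975; Golub and Welsch, 1969)

*(a) A distribution with all moments finite and more than $G$ support points shares its first $2G-1$ moments with a $G$-point distribution, its Gauss quadrature.*

*(b) The $G$-point distributions are the spectral measures, at the first basis vector, of $G\times G$ symmetric tridiagonal matrices with positive off-diagonal entries. Extending such a Jacobi matrix by one row and column preserves the first $2G-1$ moments. Changing its last diagonal entry preserves the first $2G-2$.*

*(c) $F_G$ is supported on the zeros of $He_G$. By the quadrature remainder formula, $\int e^{xb}F_G(db)\le e^{x^2/2}$ for real $x$.*

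**Lemma 5** (Bargmann, 1961; Janson, 1997; Vershynin, 2018)

*(a) Let $g\sim N(0,I_T)$, and let $\zeta$ have density $\pi^{-T}e^{-|\zeta|^2}$ on $\mathbb C^T$. If $Ef(g)^2<\infty$, then $Ef(g)^2=E_\zeta|E_gf(g)e^{\zeta^\top g-\zeta^\top\zeta/2}|^2$.*

*(b) Let $x,x'$ be $\varrho$-correlated copies of a centered Gaussian vector, and let $f_j$ be the chaos components of a square integrable $f$. Then $Ef(x)f(x')=\sum_j\varrho^j\|f_j\|_2^2$. On Gaussian polynomials of bounded degree, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants free of the dimension.*

*(c) If $NW$ is Wishart with $N$ degrees of freedom and scale $I_T$, then $P(\|W-I\|>\varepsilon)\le2e^{-cN\varepsilon^2}$ for $C\sqrt{T/N}\le\varepsilon\le1$.*
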